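# EXTRAGRADIENT ALGORITHMS THAT ADAPT TO THE COMPACTNESS OF A MONOTONE VARIATIONAL INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We ask how many values of a monotone Lipschitz mapping are needed to reach gap $\varepsilon$ in a variational inequality on a bounded closed convex subset of a Hilbert space. The answer is expressed through the Kolmogorov widths $d_j$ of the set of difference quotients of the mapping. If $d_j=O(j^{-a})$, an extragradient algorithm with space dilation and Gaussian cuts needs $O(\varepsilon^{-1/(1+a)})$ values instead of $O(\varepsilon^{-1})$. It assumes no differentiability and is given neither the widths, nor approximating subspaces, nor the Lipschitz constant. This order is exact for deterministic methods. For arbitrary widths, our upper and lower bounds differ by a factor $O(\ln\ln(1/\varepsilon))$ at most. For a mapping defined on the whole space with a known Lipschitz constant, a second algorithm accesses the admissible set through one ordinary projection per iteration and loses only a logarithm. Auxiliary computations are not counted.*

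**Keywords:** *variational inequality, monotone mapping, extragradient method, Kolmogorov width, cutting plane, complexity.*

## PROBLEM STATEMENT

We work in a real Hilbert space $H$ with the problem

$$\text{find } x\in C:\ (Ax,y-x)\ge0\quad\forall y\in C. \tag{1}$$

Unless stated otherwise, our assumptions are as follows:

- $C$ is a nonempty closed convex subset of the ball $\{\|x\|\le D\}$;
- $A$ is monotone and Lipschitz on its domain, which is $C$ or $H$.

The error of $x\in C$ is measured by the gap $G(x)=\sup_{u\in C}(Au,x-u)$. It is nonnegative and vanishes exactly at the solutions of (1).

The Korpelevich method [1] spends two values of $A$ and two projections on an iteration. Popov [2] saved one value, the subgradient extragradient method [3] saved one projection, and Malitsky and Semenov [4] obtained both savings at once. Their motivation included the control of distributed systems, where each value of $A$ is expensive.

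Once an iteration uses a single value, any further saving must come from the number of iterations. Extragradient methods reach gap $\varepsilon$ after $O(LD^2/\varepsilon)$ iterations, where $L$ is the Lipschitz constant [5]. This cannot be improved for all monotone Lipschitz mappings [5, 6]. However, mappings that arise from distributed systems are typically smoothing, up to a multiple of the identity. To measure this property, put

$$d_j=d_j(A)=\inf_{\dim V\le j}\ \sup_{x\ne y}\frac{\operatorname{dist}(Ax-Ay,V)}{\|x-y\|},\qquad j=0,1,\dots,$$

where $V$ runs over subspaces of $H$ and $x,y$ over the domain of $A$. These are the Kolmogorov widths of the set of *difference quotients* $(Ax-Ay)/\|x-y\|$.

The number $d_0$ is the Lipschitz constant. For a compact linear operator on $H$, the $d_j$ are the singular values. If $\Omega\subset\mathbb R^m$ is a bounded smooth domain and $A$ is Lipschitz from $L_2(\Omega)$ into the Sobolev space $W_2^s(\Omega)$, then $d_j=O(j^{-s/m})$ [7].

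For linear equations, Krylov methods profit from the decay of singular values without knowing it [8, 9]. Related gains are known for bilinear games [10] and for minimization with a decaying Hessian spectrum [11]. Quasi-Newton and higher-order methods for (1) also improve the rate, but require regular derivatives [12, 13]. Cutting-plane methods need no derivatives, but their cost grows with the dimension [14, 15]. Applied to a truncation of $A$ with $d_j\asymp j^{-a}$, they would need about $\varepsilon^{-1/a}$ values, even if the subspaces were known. We know of no earlier sharp bound in terms of the widths for nonlinear problem (1).

Write $\ln_+t=\max\{0,\ln t\}$ and define

$$h(t)=\sum_{j\ge0}\ln_+\frac{d_j}{t},\qquad \mathcal N=\inf_{t>0}\Big\{\frac{tD^2}{\varepsilon}+h(t)\Big\}. \tag{2}$$

We prove that $O(1+\mathcal N)$ values of $A$ suffice, with no prior information on $A$ (Theorem 1). The choice $t=d_0$ recovers the classical bound, and $d_j\to0$ gives $\mathcal N=o(1/\varepsilon)$. If $A$ is defined on $H$ and $L$ is known, the number of ordinary projections can be reduced to the same level up to a logarithm (Theorem 2). For deterministic methods, the bound on the number of values is optimal up to a doubly logarithmic factor (Theorem 3). It is optimal up to a constant for power and exponential decay (Corollary 1).

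Two features of [4] suggest the construction. Its main inequality applies the Lipschitz condition only to differences of computed values, so the metric can be corrected whenever such a difference is too large. Also, each projection supplies a half-space supporting $C$. Adding its normal to the value of $A$ gives a single cut that accounts for both $A$ and $C$. This lets us measure progress by a Gaussian measure, even when $C$ has empty interior.

We also borrow space dilation from Shor [16] and cuts through a center of gravity from Levin [17]. The cut normals follow [18, 19], and the stopping rule is an accuracy certificate in the sense of [15]. Learning a direction from a failed smoothness test appears, for bilinear problems, in [10].

## AUXILIARY STATEMENTS

For a bounded self-adjoint positive definite operator $B$, let $\|x\|_B^2=(Bx,x)$, and let $P_C^B$ be the projection onto $C$ in this norm. If $y=P_C^Bx$, then

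$$(B(x-y),u-y)\le0,\qquad\|u-y\|_B\le\|u-x\|_B\qquad\forall u\in C. \tag{3}$$

We write $q\otimes q$ for the operator $x\mapsto(q,x)q$. Determinants are taken only of finite-rank perturbations of $I$.

The minimax theorem gives the following alternative for continuous affine functions $\psi_1,\dots,\psi_n$ on a nonempty bounded closed convex set $Z$. Either there are convex weights $\theta_i$ with $\max_Z\sum_i\theta_i\psi_i\le\varepsilon$, or there is $z\in Z$ with $\psi_i(z)>\varepsilon$ for all $i$.

**LEMMA 1.** In a finite-dimensional Euclidean space, the following statements hold.

(a) [20] For a probability measure with a log-concave density, every closed half-space containing the centroid has measure at least $1/e$.

(b) [21] For a centered Gaussian measure, the measure of an intersection of slabs $\{|(g_i,u)|\le\beta_i\}$ is at least the product of their measures.

Fix $\sigma>0$ and a polyhedron $Q=\{u:(g_i,u)\le\beta_i,\ i\le s\}$ in a Hilbert space. Take a finite-dimensional subspace $E$ containing all $g_i$. Let $\gamma$ be the centered Gaussian measure on $E$ with covariance $\sigma^2I$. We define the *mass* of $Q$ and, when the mass is positive, its *center* by

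$$\gamma(Q)=\gamma(Q\cap E),\qquad c(Q)=\frac1{\gamma(Q)}\int_{Q\cap E}u\,d\gamma .$$

Since $\gamma$ is a product measure, neither depends on $E$, and $c(Q)$ lies in the span of the $g_i$. The whole space has center $0$. A *central cut* with normal $g\ne0$ replaces $Q$ by $Q\cap\{u:(g,u-c(Q))\le0\}$.

**LEMMA 2.** Let $Q$ be obtained from the whole space by $s$ central cuts, with normals $g_i$, through the successive centers $p_i$. Then:

(a) $\|c(Q)\|\le\sigma\sqrt{2s}$.

(b) Suppose that $T-I$ is self-adjoint, positive semidefinite and of finite rank. If a point $z$ satisfies $(g_i,p_i-z)\ge2\sqrt2\,\sigma\|g_i\|_{T^{-1}}$ for all $i$, then

$$s\le1.6\,\big(\|z\|^2/\sigma^2+\ln\det T\big).$$

**Proof.** Applying Lemma 1(a) to both sides of each cut gives

$$e^{-s}\le\gamma(Q)\le(1-1/e)^s. \tag{4}$$

For $p=c(Q)$, Jensen's inequality yields

$$e^{\|p\|^2/\sigma^2}\le\gamma(Q)^{-1}\int_E e^{(p,u)/\sigma^2}d\gamma\le e^{s}\,e^{\|p\|^2/(2\sigma^2)}.$$

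This proves (a).

For (b), let $E$ also contain $z$ and the range of $T-I$. Put

$$S=\{u\in E:\ |(g_i,u)|\le2\sqrt2\,\sigma\|g_i\|_{T^{-1}}\ \ \forall i\}.$$

Then $z+S\subseteq Q$. Since $S$ is symmetric,

$$\gamma(z+S)=e^{-\|z\|^2/(2\sigma^2)}\int_S\cosh\frac{(z,u)}{\sigma^2}\,d\gamma\ge e^{-\|z\|^2/(2\sigma^2)}\gamma(S).$$

Let $\nu$ be the centered Gaussian measure on $E$ with covariance $\sigma^2T^{-1}$. Its density is at most $\sqrt{\det T}$ times that of $\gamma$. By Chebyshev's inequality, each slab defining $S$ has $\nu$-measure at least $7/8$. Lemma 1(b) therefore gives

$$\gamma(Q)\ge e^{-\|z\|^2/(2\sigma^2)}(\det T)^{-1/2}(7/8)^s.$$

Compare this with (4) and use $\ln\frac{7/8}{1-1/e}>0.32$. ∎

The next lemma limits the number of corrections of the metric. Determinants are compared with widths in a similar way in the theory of greedy bases [22].

**LEMMA 3.** Let $\eta>0$, and let $q_1,\dots,q_m$ be difference quotients of $A$. Put $B_0=\eta I$ and $B_i=B_{i-1}+\eta^{-1}q_i\otimes q_i$. If $(B_{i-1}^{-1}q_i,q_i)>\eta/4$ for all $i$, then

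$$\ln\det(B_m/\eta)\le15\,h(\eta/12),\qquad m\le68\,h(\eta/12).$$

**Proof.** Put $t=\eta/12$ and $\Lambda=\ln\det(B_m/\eta)$. We may assume that $h=h(t)$ is finite. The $i$th update multiplies the determinant by $1+(B_{i-1}^{-1}q_i,q_i)/\eta>5/4$. Hence $m\le4.5\Lambda$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\sum_iq_i\otimes q_i$, padded with zeros. Then $\Lambda=\sum_j\ln(1+\lambda_j/\eta^2)$. If $\dim V\le k$, Ky Fan's maximum principle gives $\sum_{j>k}\lambda_j\le\sum_i\operatorname{dist}(q_i,V)^2$. Consequently,

$$\sum_{j>k}\lambda_j\le md_k^2,\qquad\text{and hence}\qquad\lambda_j\le\frac{2m}{j}\,d_{\lfloor j/2\rfloor}^2 .$$

Let $p$ be the number of indices $j\ge0$ with $d_j>3t$. Then $p\le h$ and $d_p\le\eta/4$. Thus the terms with $j>p$ contribute at most $m/16$ to $\Lambda$. For $j\le p$,

$$1+\lambda_j/\eta^2\le(1+m/j)\max\{1,d_{\lfloor j/2\rfloor}/t\}^2.$$

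By the binomial theorem,

$$\prod_{j=1}^p(1+m/j)=\binom{m+p}{p}\le21^p(21/20)^m.$$

Each width occurs at most twice among the $d_{\lfloor j/2\rfloor}$, so

$$\Lambda\le\Big(\frac1{16}+\frac1{20}\Big)m+(4+\ln21)h\le0.51\Lambda+7.1h.$$

This gives $\Lambda\le15h$ and $m\le68h$. ∎

## ALGORITHM DESCRIPTION

The first algorithm evaluates $A$ only on $C$. Its input is $C$, $D$ and $\varepsilon$.

**Algorithm 1**

For $N=1,2,4,\dots$, run the following stage.

1. Put $\eta=N\varepsilon/(30D^2)$, $\sigma^2=\varepsilon/(9\eta)$, $B=\eta I$, $Q=H$ and $n=1$.
2. Compute
$$x_n=c(Q),\qquad w_n=P_C^Bx_n,\qquad y_n=P_C^B(x_n-B^{-1}Aw_n),\qquad\Delta_n=Ay_n-Aw_n.$$
3. If there are convex weights $\theta_1,\dots,\theta_n$ such that
$$\max_{u\in C}\sum_i\theta_i(Ay_i,y_i-u)\le\varepsilon, \tag{5}$$
stop and return $\bar y=\sum_i\theta_iy_i$.
4. If $\|\Delta_n\|_{B^{-1}}>\frac12\|y_n-w_n\|_B$, make a *dilation*: add $\eta^{-1}q\otimes q$ to $B$, where $q=\Delta_n/\|y_n-w_n\|$. Otherwise, make a central cut of $Q$ with normal
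$$g_n=B(x_n-y_n)+\Delta_n.$$
5. If $n<N$, increase $n$ by one and return to step 2. Otherwise, end the stage.

The second algorithm avoids projections in a variable metric. It applies when $A$ is defined on $H$, a Lipschitz constant $L$ is known, and $\varepsilon\le LD^2$. Replacing $A$, $C$, $\varepsilon$ by $x\mapsto A(Dx)/(LD)$, $C/D$, $\varepsilon/(LD^2)$, we assume $L=D=1$.

The cuts are now made in $H\times H$, whose elements we write as $[u,v]$. The second component represents $Au-A0$.

**Algorithm 2**

Compute $A0$. For $N=1,2,4,\dots$, run the following stage.

1. Put $\eta=N\varepsilon/120$, $\sigma^2=\varepsilon/(18\eta)$, $V=\{0\}$, $Q=H\times H$ and $n=1$.
2. With $W=V^\perp$ and $[x_n,w_n]=c(Q)$, compute
$$f_n=P_VA0+w_n+P_WAx_n,\qquad y_n=P_C(x_n-f_n/\eta),$$
$$b_n=\eta(x_n-y_n)-f_n,\qquad x_n'=P_Vx_n+P_Wy_n,$$
and form the affine function
$$\psi_n[u,v]=(Ax_n',x_n'-u)+(b_n,y_n-u)+(A0+v,y_n-x_n').$$
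3. If there are convex weights such that $\sum_{i\le n}\theta_i\psi_i[u,v]\le\varepsilon$ whenever $\|u\|\le1$ and $\|v\|\le1$, stop and return $\bar y=\sum_i\theta_iy_i$.
4. If $\|P_W(Ax_n'-Ax_n)\|>\frac\eta2\|x_n'-x_n\|$, *enlarge* $V$ by adjoining the vector $Ax_n'-Ax_n$. Otherwise, make a central cut of $Q$ with normal
$$g_n=-\nabla\psi_n=[Ax_n'+b_n,\ x_n'-y_n].$$
5. Proceed as in step 5 of Algorithm 1.

An iteration of Algorithm 2 uses two values of $A$ and one projection $P_C$. The vector $b_n$ defines the supporting half-space used in [3, 4]. The proofs below show that $g_n\ne0$ whenever either algorithm makes a cut.

**LEMMA 4.** If either algorithm stops, then $\bar y\in C$ and $G(\bar y)\le\varepsilon$.

**Proof.** All $y_i$ belong to $C$. Fix $u\in C$. For Algorithm 1, use $(Au,y_i-u)\le(Ay_i,y_i-u)$ and (5).

For Algorithm 2, put $v=Au-A0$, so that $\|v\|\le1$. By (3), $(b_i,y_i-u)\ge0$. Monotonicity then gives

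$$(Au,y_i-u)=(Au,x_i'-u)+(Au,y_i-x_i')\le\psi_i[u,v].$$

It remains to sum with the weights $\theta_i$. ∎

## MAIN RESULT

We begin by showing that the cuts of Algorithm 1 leave a margin around every point that violates the stopping test. Let $B_n$ denote the operator $B$ used in step 2 of iteration $n$.

**LEMMA 5.** Suppose that iteration $n$ of Algorithm 1 makes a cut. Then $g_n\ne0$, and every $z\in C$ with $(Ay_n,y_n-z)>\varepsilon$ satisfies

$$(g_n,x_n-z)\ge\frac{2\sqrt{2\varepsilon}}{3}\,\|g_n\|_{B_n^{-1}}. \tag{6}$$

**Proof.** Put $r=\|x_n-y_n\|_{B_n}$. By (3), $\|y_n-w_n\|_{B_n}\le r$. Since no dilation is made, $\|\Delta_n\|_{B_n^{-1}}\le r/2$. Therefore

$$(g_n,x_n-y_n)\ge r^2/2,\qquad\|g_n\|_{B_n^{-1}}\le3r/2. \tag{7}$$

We have $g_n-Ay_n=B_n(x_n-y_n)-Aw_n$. Applying (3) to $y_n$ gives

$$(g_n,y_n-u)\ge(Ay_n,y_n-u)\qquad\forall u\in C. \tag{8}$$

If $g_n$ were zero, (5) would hold with $\theta_n=1$, and the algorithm would have stopped. Finally, (7) and (8) yield

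$$(g_n,x_n-z)\ge\varepsilon+r^2/2\ge\sqrt{2\varepsilon}\,r\ge\tfrac23\sqrt{2\varepsilon}\,\|g_n\|_{B_n^{-1}}.\qquad∎$$

**THEOREM 1.** Let $C$ be a nonempty closed convex subset of the ball $\{\|x\|\le D\}$, and let $A:C\to H$ be monotone and Lipschitz. Then Algorithm 1 returns $\bar y\in C$ with $G(\bar y)\le\varepsilon$ after computing at most $4+2880\,\mathcal N$ values of $A$, where $\mathcal N$ is given by (2).

**Proof.** Suppose that a stage ends without stopping, after $m$ dilations and $s$ cuts, so that $m+s=N$. Let $B$ be its final metric.

At a dilation, $B_n\ge\eta I$ implies

$$\|\Delta_n\|_{B_n^{-1}}>\tfrac12\sqrt\eta\,\|y_n-w_n\|,$$

that is, $(B_n^{-1}q,q)>\eta/4$. By Lemma 3,

$$m\le68\,h(\eta/12),\qquad\ln\det(B/\eta)\le15\,h(\eta/12).$$

Test (5) failed at iteration $N$. The minimax alternative provides $z\in C$ with $(Ay_n,y_n-z)>\varepsilon$ for all $n\le N$. Put $T=B/\eta$. Since $B\ge B_n$ and $\sigma^2=\varepsilon/(9\eta)$, inequality (6) gives

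$$(g_n,x_n-z)\ge2\sqrt2\,\sigma\|g_n\|_{T^{-1}}$$

for every cut. By Lemma 2(b),

$$s\le1.6\big(9\eta D^2/\varepsilon+15\,h(\eta/12)\big)=0.48N+24\,h(\eta/12).$$

Thus an unsuccessful stage satisfies

$$0.52N\le92\,h\Big(\frac{N\varepsilon}{360D^2}\Big). \tag{9}$$

Take any $t>0$ for which $\Phi=tD^2/\varepsilon+h(t)$ is finite. If $N>360\Phi$, the argument of $h$ in (9) exceeds $t$. The right side is then at most $92\Phi<0.26N$, which is impossible.

Hence the algorithm stops in a stage with $N\le\max\{1,720\Phi\}$. All stages up to this one use at most $4N$ values of $A$. Take the infimum over $t$ and apply Lemma 4. ∎

**THEOREM 2.** Let $C$ be as in Theorem 1, let $A:H\to H$ be monotone with a known Lipschitz constant $L$, and let $\varepsilon\le LD^2$. Then Algorithm 2 returns $\bar y\in C$ with $G(\bar y)\le\varepsilon$. The number of values of $A$ and of projections $P_C$ that it computes is at most

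$$c\Big(1+\inf_{t>0}\Big\{\frac{tD^2}{\varepsilon}+h(t)\ln\frac{2LD^2}{\varepsilon}\Big\}\Big),$$

where $c$ is an absolute constant.

**Proof.** The bound is invariant under the scaling above, so let $L=D=1$. Consider an iteration at which a cut is made, and omit the index $n$.

The second components of all earlier normals belong to $V$. Hence $w\in V$. Put $r=\|x-y\|$ and $\Delta=P_W(Ax'-Ax)$, so that $\|\Delta\|\le\eta r/2$. We have

$$x'-x=P_W(y-x),\qquad y-x'=P_V(y-x),\qquad P_Vf=P_VA0+w,\qquad P_Wf=P_WAx.$$

Substitution into $\psi$ gives

$$\psi[x,w]=(\Delta,y-x)-\eta r^2\le-\eta r^2/2. \tag{10}$$

In particular, $g\ne0$. Otherwise $\psi$ would be a nonpositive constant, and the algorithm would have stopped.

Split the normal as $g=g'+g''$, where

$$g'=[\eta(x-y)+\Delta,\ 0],\qquad g''=[P_V(Ax'-A0)-w,\ x'-y]\in V\times V.$$

Clearly $\|g'\|\le\frac32\eta r$. Since $\sigma^2=20/(3N)$, Lemma 2(a) gives $\|x\|\le4$ and $\|w\|\le4$. Thus $\|x'\|\le5$ and $\|x'-y\|\le5$, so $\|g''\|\le14$.

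Now suppose that the stage ends without stopping, after $m$ enlargements and $s$ cuts. Let $V_*$ be the final subspace; it has dimension $m$. Put $\tau=210/\varepsilon$. Let $T$ equal $\tau^2I$ on $V_*\times V_*$ and $I$ on the orthogonal complement. For each cut, using $\sigma^2=\varepsilon/(18\eta)\le20/3$, we obtain

$$2\sqrt2\,\sigma\|g\|_{T^{-1}}\le2\sqrt2\,\sigma\Big(\frac32\eta r+\frac{14}\tau\Big)\le\sqrt{\varepsilon\eta}\,r+\frac\varepsilon2\le\varepsilon+\frac{\eta r^2}2. \tag{11}$$

The minimax alternative gives $z\in H\times H$ with $\|z\|^2\le2$ and $\psi_n(z)>\varepsilon$ for all $n\le N$. By (10),

$$(g,[x,w]-z)=\psi(z)-\psi[x,w]\ge\varepsilon+\eta r^2/2.$$

Together with (11), this verifies the hypothesis of Lemma 2(b). Hence

$$s\le1.6\,(2/\sigma^2+4m\ln\tau)=0.48N+6.4\,m\ln\tau.$$

To bound $m$, let $q_i$ be the difference quotients $(Ax'-Ax)/\|x'-x\|$ from the enlargements, and form $B_i$ as in Lemma 3. The operator $B_{i-1}$ preserves the subspace $V=\operatorname{span}\{q_1,\dots,q_{i-1}\}$ and equals $\eta I$ on $W=V^\perp$. Therefore

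$$(B_{i-1}^{-1}q_i,q_i)\ge\|P_Wq_i\|^2/\eta>\eta/4,$$

and $m\le68\,h(\eta/12)$. An unsuccessful stage thus satisfies

$$0.52N\le68\,(1+6.4\ln\tau)\,h(N\varepsilon/1440).$$

This is impossible once $N$ exceeds a sufficiently large absolute multiple of $t/\varepsilon+h(t)\ln(2/\varepsilon)$, for any $t>0$. Summing over the stages and applying Lemma 4 completes the proof. ∎

## LOWER BOUND AND CONSEQUENCES

The resisting construction of Nemirovski and Yudin [14] produces a nonsmooth maximum of affine functions. The following lemma turns such a maximum into a *Lipschitz* monotone mapping. A function that does not exceed its predecessors at a point has no effect on the value of the mapping there.

**LEMMA 6.** Let $\varphi_i(x)=(n_i,x)-\beta_i$ for $i=1,\dots,l$, and suppose that $\sum_in_i\otimes n_i\le\alpha I$. Put

$$M_0=0,\qquad M_i(x)=\max\{M_{i-1}(x),\varphi_i(x)\},\qquad Fx=\sum_{i=1}^l\big(M_i(x)-M_{i-1}(x)\big)n_i.$$

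Then $F$ is monotone and Lipschitz with constant $2\alpha$. If $\varphi_i(z)\le0$ for all $i$, then $Fz=0$ and

$$(Fu,u-z)\ge M_l(u)^2/2\qquad\forall u\in H. \tag{12}$$

**Proof.** Put $v_i=M_i-M_{i-1}$. At every point,

$$v_i\ge0,\qquad M_i-\varphi_i\ge0,\qquad v_i(M_i-\varphi_i)=0.$$

Let $\Delta$ denote the difference of values at two points. These relations imply $\Delta v_i\,\Delta(M_i-\varphi_i)\le0$. Hence

$$\Delta v_i\,\Delta\varphi_i\ge\Delta v_i\,\Delta M_i=\tfrac12\big((\Delta M_i)^2-(\Delta M_{i-1})^2+(\Delta v_i)^2\big).$$

Summation gives

$$(\Delta F,\Delta x)\ge\tfrac12\sum_i(\Delta v_i)^2\ge\|\Delta F\|^2/(2\alpha).$$

This proves monotonicity and the Lipschitz bound.

If all $\varphi_i(z)\le0$, then all $v_i(z)$ vanish. Moreover,

$$(Fu,u-z)=\sum_iv_i(u)\big(\varphi_i(u)-\varphi_i(z)\big)\ge\sum_iv_i(u)M_i(u)\ge M_l(u)^2/2.\qquad∎$$

**THEOREM 3.** Let $H$ be infinite-dimensional, let $C=\{\|x\|\le D\}$, and let $\delta_0\ge\delta_1\ge\dots\ge0$. Consider a deterministic method that may evaluate $A$ anywhere in $H$ and perform arbitrary other computations. Suppose that, using at most $N$ values, it finds $x\in C$ with $G(x)\le\varepsilon$ for every monotone Lipschitz $A:H\to H$ with $d_j(A)\le\delta_j$ for all $j$. Then

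$$\delta_{k-1}\le700\,k\,64^{\lfloor N/k\rfloor}\,\varepsilon/D^2\qquad\forall k\ge1. \tag{13}$$

Consequently, the number $\mathcal N$ formed from the $\delta_j$ by (2) satisfies

$$\mathcal N\le705\,(N+1)\big(1+\ln_+\ln_+(\delta_0D^2/\varepsilon)\big). \tag{14}$$

**Proof.** Fix $k$ and put $R=\lfloor N/k\rfloor+1$, so that $kR>N$. Choose orthonormal vectors $e_1,\dots,e_k$. Write $\xi_j=(\xi,e_j)$ and $|\xi|_\infty=\max_{j\le k}|\xi_j|$.

We process $kR$ query points in rounds $r=0,\dots,R-1$, with $k$ points in each round. After the method stops, its output $\hat x$ is used for all remaining queries. In particular, $\hat x$ is the last query.

Put $\rho_r=4^{-r}D/(4\sqrt k)$ and $z^0=0$. During round $r$, we define a point $z^{r+1}\in\operatorname{span}\{e_j\}$ one coordinate at a time.

Given a query $\xi$, choose an index $j$ that maximizes $|\xi_j-z_j^r|$ among those not yet used in this round. Set $z_j^{r+1}=z_j^r\pm3\rho_r$, choosing the sign so that

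$$|\xi_j-z_j^{r+1}|=|\xi_j-z_j^r|+3\rho_r.$$

Append the two affine functions

$$x\mapsto2^{-r}\big(\pm(x_j-z_j^{r+1})-\rho_r\big)$$

to a list. Answer the query with $\frac3{16}\delta_{k-1}F\xi$, where $F$ is built from the current list by Lemma 6. Observe that

$$|z^{r'}-z^{r+1}|_\infty\le3\sum_{i>r}\rho_i\le\rho_r\qquad(r'>r). \tag{15}$$

We show that functions appended later do not change this answer. Let $M$ be the maximum of the current list at $\xi$. The last pair gives $M\ge2^{-r}\cdot2\rho_r$. Also,

$$2^{-r}\big(|\xi_i-z_i^{r+1}|-\rho_r\big)\le M\qquad(i=1,\dots,k).$$

For indices already used, this follows from the definition of $M$. For the others, it follows from the choice of $j$. Thus the remaining functions of round $r$ do not exceed $M$ at $\xi$, and $|\xi-z^{r+1}|_\infty\le2^rM+\rho_r$.

By (15), a function from a later round has value at $\xi$ at most

$$2^{-r-1}(2^rM+2\rho_r)\le M.$$

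All answers are therefore values of the single mapping $A=\frac3{16}\delta_{k-1}F$ built from the final list.

For this list, $\sum_in_i\otimes n_i\le2\sum_r4^{-r}I\le\frac83I$. By Lemma 6, $A$ is monotone and Lipschitz with constant $\delta_{k-1}$. Its range lies in a $k$-dimensional subspace, so $d_j(A)\le\delta_j$ for every $j$.

The point $z=z^R$ satisfies $|z|_\infty\le4\rho_0=D/\sqrt k$, and hence $z\in C$. By (15), every function in the list is nonpositive at $z$.

For the last chosen index $j$, we have $|\hat x_j-z_j|\ge3\rho_{R-1}$. At $u=(\hat x+z)/2\in C$, one of the last two functions is therefore at least

$$2^{-(R-1)}\rho_{R-1}/2=8^{-R}D/\sqrt k.$$

Inequality (12) now gives

$$\varepsilon\ge G(\hat x)\ge(Au,\hat x-u)=(Au,u-z)\ge\frac3{32}\,64^{-R}\,\frac{\delta_{k-1}D^2}{k}.$$

This proves (13).

For (14), put $t=700(N+1)\varepsilon/D^2$ and $\ell=\ln_+(\delta_0D^2/\varepsilon)$. Taking $k=N+1$ in (13) gives $\delta_N\le t$. For $k\le N$, it gives $\ln_+(\delta_{k-1}/t)\le\min\{\ell,5N/k\}$. Consequently,

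$$h(t)\le\int_0^N\min\{\ell,5N/x\}\,dx\le5N(1+\ln_+\ell).$$

Substituting this $t$ into (2) proves (14). ∎

**COROLLARY 1.** In the setting of Theorem 3, let $\kappa=LD^2/\varepsilon\to\infty$. The least number of values with which a deterministic method can guarantee gap $\varepsilon$ is

- $\Theta\big(\kappa^{1/(1+a)}\big)$ if $\delta_j=L(j+1)^{-a}$ with $a>0$;
- $\Theta\big((\ln\kappa)^{1+1/b}\big)$ if $\delta_j=L\exp(-j^b)$ with $b>0$.

The constants depend only on $a$ or $b$. Algorithm 1 attains both orders. In the first case, Algorithm 2 uses $O\big(\kappa^{1/(1+a)}(\ln\kappa)^{a/(1+a)}\big)$ values and projections.

**Proof.** In the first case, put $X=(L/t)^{1/a}$. Then

$$h(t)\le a\sum_{1\le k\le X}\ln(X/k)\le a(L/t)^{1/a}. \tag{16}$$

Use $t=L\kappa^{-a/(1+a)}$ in Theorem 1 and $t=L(\kappa/\ln\kappa)^{-a/(1+a)}$ in Theorem 2. Conversely, (13) with $k=N+1$ gives $(N+1)^{1+a}\ge\kappa/700$.

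In the second case, $h(L/\kappa)\le(1+(\ln\kappa)^{1/b})\ln\kappa$. For the lower bound, take $k=\lfloor(\frac12\ln\kappa)^{1/b}\rfloor+1$. Then $\delta_{k-1}\ge L\kappa^{-1/2}$, and (13) gives

$$N\ln64\ge k\big(\tfrac12\ln\kappa-\ln(700k)\big).\qquad∎$$

The same exponent governs regularized problems and the usual residual

$$\operatorname{res}(x)=L\|x-P_C(x-Ax/L)\|.$$

The passage to the residual uses the recursive regularization of Allen-Zhu [23], as extended to monotone mappings by Chen and Luo [24].

**COROLLARY 2.** Let $C$ be closed and convex, possibly unbounded. Let $K:C\to H$ be monotone with $d_j(K)\le L(j+1)^{-a}$, where $a>0$. Suppose that (1) has a solution within a known distance $D$ of a given point $x_0\in C$. The constants below depend only on $a$.

(a) If $A=K+\mu I$ with a known $\mu>0$, a point of $C$ within $D/2$ of the solution can be found with $O\big(1+(L/\mu)^{1/(1+a)}\big)$ values of $A$.

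(b) If $A=K$, $L$ is known, and $\varepsilon\le LD$, a point $x\in C$ with $\operatorname{res}(x)\le\varepsilon$ can be found with $O\big((LD/\varepsilon)^{1/(1+a)}\big)$ values. In infinite dimension, this order is optimal for deterministic methods.

**Proof.** (a) Translate $x_0$ to the origin. Run Algorithm 1 on $C\cap\{\|x\|\le D\}$ with accuracy $\mu D^2/4$. For the solution $p$, strong monotonicity and (5) give

$$\mu\|\bar y-p\|^2\le\mu\sum_i\theta_i\|y_i-p\|^2\le\sum_i\theta_i(Ay_i,y_i-p)\le\mu D^2/4.$$

We have $d_j(A)\le\mu+d_j(K)$. For $t\ge2\mu$, this implies $\ln_+(d_j(A)/t)\le\ln_+(2d_j(K)/t)$. As in (16), $h(t)\le a(2L/t)^{1/a}$. Apply Theorem 1 with $t=2\mu\big(1+(L/\mu)^{1/(1+a)}\big)$.

(b) Put $\mu_j=2^j\varepsilon/(7D)$ and $z_0=x_0$. Define

$$A_0x=Ax+\mu_0(x-x_0),\qquad A_{j+1}x=A_jx+\mu_j(x-z_j).$$

Thus $A_j$ equals $A+\mu_jI$ plus a constant. Let $p_j$ solve (1) for $A_j$. Adding the inequalities for $p_j$ and $p_{j+1}$ gives $(p_{j+1}-z_j,p_{j+1}-p_j)\le0$, whence

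$$\|p_{j+1}-z_j\|^2+\|p_{j+1}-p_j\|^2\le\|z_j-p_j\|^2. \tag{17}$$

The same argument gives $\|z_0-p_0\|\le D$. By (17), two applications of (a) for each $j\ge1$ produce points $z_j\in C$ with $\|z_j-p_j\|\le4^{-j}D$.

Stop at the first $J$ with $\mu_J\ge L$. The costs form a geometric series with sum $O\big((L/\mu_0)^{1/(1+a)}\big)$.

By (17), $\|p_J-z_j\|\le\frac43\,4^{-j}D$ for $j<J$. Therefore

$$\operatorname{res}(p_J)\le\|A_Jp_J-Ap_J\|\le\mu_0\|p_J-z_0\|+\sum_{j<J}\mu_j\|p_J-z_j\|\le4\mu_0D.$$

The residual is Lipschitz with constant $3L$, so

$$\operatorname{res}(z_J)\le4\mu_0D+3L\,4^{-J}D\le7\mu_0D=\varepsilon.$$

For optimality, let $C$ be the ball of Theorem 3. If $\operatorname{res}(x)\le\varepsilon$ and $y=P_C(x-Ax/L)$, then for all $u\in C$,

$$(Au,y-u)\le(Ay-Ax+L(x-y),y-u)\le4\varepsilon D.$$

One additional value thus produces gap $4\varepsilon D$, and Corollary 1 applies. ∎

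**Comment 1.** The upper bounds count values of $A$ and, in Theorem 2, projections $P_C$. The remaining work does not involve $A$, but it is substantial. Each center is a Gaussian integral over a polyhedron of dimension at most $N$. Algorithm 1 also solves convex problems over $C$ in steps 2 and 3. We make no claim about arithmetic cost.

**Comment 2.** Three questions are left open. The doubly logarithmic factor in (14) remains for irregular sequences of widths. We do not know whether the logarithm in Theorem 2 is necessary. Theorem 3 covers deterministic methods only.

The widths of the difference quotients thus determine, up to a doubly logarithmic factor, how many values a deterministic method needs for a monotone Lipschitz variational inequality. For example, let the mapping be Lipschitz from $L_2(\Omega)$ into $W_2^2(\Omega)$, and let the admissible set be bounded. Then the bound $O(\varepsilon^{-1})$ improves to $O(\varepsilon^{-1/2})$ for a bounded smooth planar domain $\Omega$, and to $O(\varepsilon^{-3/5})$ for a three-dimensional one.
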